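\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\qedbox}{\hfill$\Box$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\bf Almost Sure Pole Placement under Markov Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a linear control system, switched by an observed irreducible finite
Markov chain, can be made to decay almost surely at every prescribed exponential
rate. No mode is assumed controllable. An explicit recursion attaches a subspace
to each path of the transition graph. If one of these subspaces is the whole
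state space, then memoryless periodic linear gains attain every rate. This
condition is also necessary, for arbitrary causal controls, when the Hautus
matrix of each mode has corank at most one, and when the modes occur in a fixed
cyclic order. For corank at most one, deciding the condition is PSPACE-complete.
The corank bound is sharp. At corank two the answer can depend on the values of
the transition probabilities, and both this problem and almost sure
stabilizability are undecidable.

\smallskip\noindent{\it Key words:} Jump linear system, almost sure
stabilization, overshoot, Squashing Lemma.
\end{abstract}

\section{Introduction}

Consider the jump linear system
\begin{equation}\label{sys}
\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
in which $\sigma$ is an irreducible continuous-time Markov chain on
$\{1,\dots,N\}$, $N\ge2$, with transition rates $q_{ij}$, $i\ne j$. A control is
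\emph{causal} if it is locally integrable and progressively measurable for the
filtration of $\sigma$. It may depend in any way on the initial state and mode,
so nonlinear and dynamic feedback are included. We say that \eqref{sys}
\emph{admits pole placement} if, for every $\lambda>0$ and every initial
condition, some causal control gives
\begin{equation}\label{rate}
\limsup_{t\to\infty}\frac1t\log|x(t)|\le-\lambda\qquad\text{almost surely.}
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced norm.

Without switching, this property is equivalent to controllability. Cheng, Guo,
Lin and Wang \cite{note}, sharpening the Squashing Lemma of Pait and Morse
\cite{pm}, showed that the overshoot need only grow polynomially with the rate.
Precisely, each controllable pair $(A,B)$ has constants $M,L$ such that for every
$\lambda\ge1$ some gain $K$ satisfies
\begin{equation}\label{cglw}
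\|e^{(A+BK)t}\|\le M\lambda^Le^{-\lambda t},\qquad t\ge0 .
\end{equation}
On a logarithmic scale a switch then costs $O(\log\lambda)$, while a unit of time
gains $\lambda$. Hence controllable modes can be stabilized at any given
switching rate \cite{switch}. Fang and Loparo \cite{fl} used a similar estimate
to deduce almost sure stabilizability of \eqref{sys} from controllability of its
modes. Colonius and Mazanti \cite{cm} used \eqref{cglw} to obtain every almost
sure rate for controllable subsystems that are actuated one at a time.

These conditions are sufficient, and they leave open what replaces
controllability in general. The obvious candidate is controllability of the
switched system in the sense of \cite{sgl}. It is too weak, because it allows the
input to depend on future switching times (see Example 3.1).

In this paper we give a geometric condition, the existence of a \emph{squashing
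path}. It is always sufficient for pole placement. It is necessary if
$\rank[sI-A_i,\,B_i]\ge n-1$ for all $i$ and all complex $s$, and also if the
modes occur in a fixed cyclic order. In particular it settles the case of two
modes. If the rank may drop to $n-2$, we show that no algorithmic criterion
exists.

\section{Main Results}

Let $R_i$ be the range of $[B_i,A_iB_i,\dots,A_i^{n-1}B_i]$. For a subspace
$E\subset\R^n$ put
\[
\Gamma_i(E)=\{x:\ A_i^lx\in E+R_i\ \text{ for }0\le l<n\}.
\]
This is the largest $A_i$-invariant subspace of $E+R_i$. It contains $R_i$ and
increases with $E$. We shall see that, starting in $\Gamma_i(E)$, mode $i$ can
keep the state near $E$ for most of the time, ready for the next switch.

A \emph{path} is a sequence $w=(i_1,\dots,i_k)$ with $i_j\ne i_{j+1}$ and
$q_{i_ji_{j+1}}>0$ for $j<k$. Define
\[
E_w=\Gamma_{i_1}\circ\cdots\circ\Gamma_{i_k}(\{0\}),
\]
and call $w$ \emph{squashing} if $E_w=\R^n$. Extending $w$ at its end can only
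enlarge $E_w$. A squashing path stays squashing when it is extended at either
end. The \emph{corank} of mode $i$ is
$\max_{s\in\mathbb C}\,(n-\rank[sI-A_i,\,B_i])$. Corank zero means
controllability. The corank is at most one if, for instance, the uncontrollable
eigenvalues are simple.

\head{Theorem 2.1}
{\it For every system \eqref{sys} the following are equivalent.
\begin{itemize}
\item[(a)] There is a squashing path.
\item[(b)] For some (equivalently, every) $h>0$ there is $c>0$ such that, for
every $\delta>0$ and every initial condition, some causal control gives
$\Prob\{|x(h)|\le\delta|x(0)|\}\ge c$.
\end{itemize}
If they hold, then for all $\lambda,h>0$ there are bounded $h$-periodic gains
$K_1(t),\dots,K_N(t)$ such that $u=K_{\sigma(t)}(t)x$ gives \eqref{rate} for every
initial condition.}

\head{Theorem 2.2}
{\it Suppose that there are only finitely many distinct subspaces $E_w$. This
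holds in each of the following cases:
\begin{itemize}
\item[(i)] every mode has corank at most one;
\item[(ii)] every mode has a single successor, as when $N=2$;
\item[(iii)] $A_1=\dots=A_N$.
\end{itemize}
Then \eqref{sys} admits pole placement if and only if it has a squashing path.
If it has none, there is $\lambda_0<\infty$ such that, for
$x(0)\notin\bigcup_wE_w$, every causal control satisfies
$\liminf_{t\to\infty}t^{-1}\log|x(t)|\ge-\lambda_0$ almost surely.}

\head{Theorem 2.3}
{\it
\begin{itemize}
\item[(i)] For systems with rational data and coranks at most one, deciding pole
placement is PSPACE-complete.
\item[(ii)] For systems with rational data, $n=12$, $m=5$, $N=18$ and coranks at
most two, no algorithm distinguishes between the following alternatives:
\begin{itemize}
\item for every $\lambda$, some constant gains $u=K_{\sigma(t)}x$ give
\eqref{rate} for all initial conditions;
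\item from $x(0)=(1,\dots,1)^T$, the state is almost surely unbounded under every
causal control.
\end{itemize}
\item[(iii)] There are six modes with $n=12$ and coranks at most two, and a chain
with a fixed transition graph and a transition probability $p\in(0,1)$, such that
pole placement is possible for $p>1/2$ and impossible for $p<1/2$. This system
has no squashing path.
\end{itemize}}

The results go beyond \cite{fl,cm} in two respects. (i) They need neither a
controllable mode nor a decomposition into controllable subsystems. (ii) Under
the hypothesis of Theorem 2.2 the condition is exact, and it involves the rates
only through the transition graph. On the other hand, the gains in \cite{fl,cm}
are constant, and \cite{cm} allows more general holding times. Example 3.1 shows
that constant gains would not suffice in Theorem 2.1.

The mean square theory is different. There stabilizability is characterized by
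coupled Riccati equations \cite{jc}, and approximate null controllability has
been studied through invariant subspaces \cite{gm}. Subspace recursions also
characterize arbitrarily fast decay in discrete time under worst-case switching
\cite{plg}. Tsitsiklis and Blondel \cite{tb} derived the uncomputability of
Lyapunov exponents from Paterson's encoding of Post's correspondence problem by
singular matrices \cite{pat}. We use the same idea in Theorem 2.3(ii). Here all
closed-loop transition matrices are invertible, and the singular ones arise as
high-gain limits.

We begin with two lemmas. The letter $C$ denotes a constant that may change from
line to line. The first lemma extends \eqref{cglw} to uncontrollable pairs. Its
proof removes a fictitious input by a standard algebraic device (see
\cite[Ch.~1]{coron}).

\head{Lemma 2.4}
{\it Let $(A,B)$ be any pair, $R$ its reachable subspace, $P$ a projection with
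kernel $R$, and $\ell>0$. For an integer $\nu$ let
$Z=\bigcup_{j=0}^{\nu-1}(j\ell/\nu,\ j\ell/\nu+\ell/\nu^2)$. There are $C,L$ such
that, for all large $\nu$, some smooth gain $K(t)$ has a closed-loop transition
matrix $\Psi$ with
\begin{align}
\|\Psi(t,t')\|&\le C(\log\nu)^L\,\nu^{2n(1_Z(t)+1_Z(t'))},
 &&0\le t'\le t\le\ell,\label{peak}\\
\|\Psi(t,0)-Pe^{At}\|&\le C(\log\nu)^L/\nu,
 &&t\in[\ell/2,\ell]\setminus Z.\label{hold}
\end{align}}

\noindent{\bf Proof.}
If $R=\{0\}$, take $K=0$. Otherwise write $x=(r,z)\in R\oplus\operatorname{Im}P$,
so that
\[
\dot r=A_{11}r+A_{12}z+B_1u,\qquad \dot z=A_{22}z,\qquad
Pe^{At}x=(0,e^{A_{22}t}z).
\]
The pair $(A_{11},B_1)$ is controllable. Choose matrices $G_l$ with
$\sum_{l<n}A_{11}^lB_1G_l=I$.

Fix a smooth $\psi\ge0$ with integral one and compact support in $(0,1)$. The
pulse train
\[
\rho(t)=\nu\sum_{j=0}^{\nu-1}\psi(\nu^2t/\ell-j\nu)
\]
is supported in $Z$. On $[0,\ell]$ it satisfies $|\int_0^t(1-\rho)|\le\ell/\nu$
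and $|\rho^{(a)}|\le C\nu^{1+2a}$ for $a<n$. Put $H(t)=A_{12}e^{A_{22}t}$ and
\begin{gather*}
Y_1(t)=\int_0^te^{A_{11}(t-t')}(1-\rho(t'))H(t')\,dt',\\
Y_2=-\sum_{l<n}\sum_{a<l}A_{11}^{l-1-a}B_1G_l(\rho H)^{(a)},\qquad
V=-\sum_{l<n}G_l(\rho H)^{(l)} .
\end{gather*}
Integration by parts gives $\|Y_1\|\le C/\nu$. The inner sum in
$\dot Y_2-A_{11}Y_2$ telescopes, and we get $\dot Y_2-A_{11}Y_2=\rho H+B_1V$.
Thus $Y=Y_1+Y_2$ solves
\[
\dot Y=A_{11}Y+H+B_1V,\qquad Y(0)=0 ,
\]
with $\|Y\|\le C/\nu$ off $Z$ and $\|Y\|\le C\nu^{2n}$ on $Z$.

Let $K_0$ be the gain given by \eqref{cglw} for $(A_{11},B_1)$ and
$\lambda=2\ell^{-1}\log\nu$. The vector $\zeta=e^{-A_{22}t}z$ is constant along
solutions. The feedback
\[
u=V(t)\zeta+K_0\big(r-Y(t)\zeta\big)
\]
is linear in the current state, and it yields
\[
r(t)=Y(t)\zeta+e^{(A_{11}+B_1K_0)(t-t')}\big(r(t')-Y(t')\zeta\big).
\]
The exponential has norm at most $C(\log\nu)^L\nu^{-2(t-t')/\ell}$. Both
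estimates follow. \qedbox

\medskip
The second lemma is the source of all our lower bounds. Let $0=t_0<t_1<\cdots$ be
the switching times, $\tau_j=t_{j+1}-t_j$ and $\sigma_j=\sigma(t_j)$. Let $\G_j$
be generated by the \emph{entire} sequence $(\sigma_l)_{l\ge0}$ and by
$\tau_0,\dots,\tau_{j-1}$. Under a causal control $x(t_j)$ is $\G_j$-measurable.
Given $\G_j$, the time $\tau_j$ is exponential with rate $q_{\sigma_j}$, where
$q_i=\sum_{l\ne i}q_{il}$. Put $\bar q=\max_i q_i$. The switching times can be
realized as a subset of a Poisson process of rate $\bar q$.

\head{Lemma 2.5}
{\it (i) Let $\tau$ be exponential with rate $q$, and fix a scalar homogeneous
linear differential equation of order $n$ with constant real coefficients. There
is $\theta>0$ such that, for all small $s>0$, every nonzero real solution $g$
satisfies
\[
\E\,|g(\tau)|^{-s}\le(\theta[g])^{-s},\qquad\text{where }\
[g]=\max_{l<n}|g^{(l)}(0)|.
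\]
(ii) Let $d_j\ge0$ be $\G_j$-measurable, and let $d_0,\kappa_0,\kappa_1,\dots$ be
positive and $\G_0$-measurable. Suppose that, for some $s>0$,
\begin{equation}\label{step}
\E[d_{j+1}^{-s}\mid\G_j]\le(\kappa_jd_j)^{-s},\qquad j\ge0 .
\end{equation}
Then for every $\eta>0$,
\begin{equation}\label{ville}
\Prob\{d_j\ge\eta\,\kappa_0\cdots\kappa_{j-1}d_0\ \text{ for all }j\}\ge1-\eta^s .
\end{equation}}

\noindent{\bf Proof.}
We use the classical sublevel estimate (see \cite{ccw}): if $l\ge1$ and
$|g^{(l)}|\ge\beta$ on an interval $I$, then
\begin{equation}\label{sub}
\operatorname{meas}\{t\in I:|g(t)|\le\delta\}\le C_l(\delta/\beta)^{1/l}.
\end{equation}
Indeed, a compact sublevel set of measure $v>0$ contains $l+1$ points at mutual
distances at least $v/l$. The divided difference of $g$ at these points has
modulus at least $\beta/l!$ and at most $(l+1)\delta(l/v)^l$.

For (i) assume $[g]=1$. The vector $(g,\dots,g^{(n-1)})$ solves a fixed linear
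system, so its maximum norm is at least $e^{-at}$ for a fixed $a>0$. For a fixed
small $b>0$, it changes by at most half its norm during time $b$. Hence on
$I_r=[rb,(r+1)b]$ some derivative of order $l<n$ has modulus at least
$e^{-arb}/2$ throughout. If $2s\le1/n$, then \eqref{sub} and the trivial bound
$b$ give
\[
\operatorname{meas}\{t\in I_r:|g(t)|\le\delta\}\le C(\delta e^{arb})^{2s},
\]
and this is also true when $l=0$. The density of $\tau$ on $I_r$ is at most
$qe^{-qrb}$. If also $2sa<q$, summation over $r$ gives
$\Prob\{|g(\tau)|\le\delta\}\le C\delta^{2s}$, whence $\E|g(\tau)|^{-s}\le C$.
Jensen's inequality shows that the resulting $\theta$ serves for all smaller $s$.

For (ii), the sequence $(\kappa_0\cdots\kappa_{j-1}d_0/d_j)^s$ is a nonnegative
supermartingale starting at $1$, and \eqref{ville} is its maximal inequality.
\qedbox

\head{Proof of Theorem 2.1.}
First let $(i_1,\dots,i_k)$ be a squashing path, and let $h>0$. Choose any
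successor $i_{k+1}$ of $i_k$. Put $E_{k+1}=\{0\}$ and
$E_j=\Gamma_{i_j}(E_{j+1})$, so that $E_1=\R^n$ and each $E_j$ is
$A_{i_j}$-invariant. Extend a complement of $E_{j+1}\cap R_{i_j}$ in $E_{j+1}$ to
a complement of $R_{i_j}$ in $\R^n$. The projection $P_j$ onto it along $R_{i_j}$
maps $E_{j+1}+R_{i_j}$, and hence $E_j$, into $E_{j+1}$.

Let $\ell=h/(k+1)$ and divide $[0,h)$ into the windows $[j\ell,(j+1)\ell)$,
$0\le j\le k$. In window $0$ all gains vanish. In window $j\ge1$, mode $i_j$ uses
the gain of Lemma 2.4 for $P_j$, with time counted from $j\ell$, and all other
gains vanish. Repeat this with period $h$. Let $\Phi$ be the closed-loop
transition matrix. The constants below do not depend on $\nu$ or on $\sigma(0)$.

Let $\Omega$ be the event that $\sigma(\ell)=i_1$ and that each window $j\ge1$
contains exactly one switch, from $i_j$ to $i_{j+1}$, at a time $j\ell+s_j$ with
$s_j\in[\ell/2,\ell]\setminus Z$. The set $Z$ has measure $\ell/\nu$. So for
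$\nu\ge4$, by irreducibility,
\[
\Prob(\Omega)\ge\Prob\{\sigma(\ell)=i_1\}\prod_{j=1}^k
\Big(q_{i_ji_{j+1}}e^{-\bar q\ell}\,\frac\ell4\Big)\ge c>0 .
\]
On $\Omega$, by \eqref{hold}, the transition matrix over window $j$ is within
$C(\log\nu)^L/\nu$ of
\[
e^{A_{i_{j+1}}(\ell-s_j)}P_j\,e^{A_{i_j}s_j}.
\]
These matrices are bounded, and the $j$th maps $E_j$ into $E_{j+1}$. Their
product is therefore zero. Since $\|\Phi(\ell,0)\|\le C$, we obtain
$\|\Phi(h,0)\|\le\nu^{-1/2}$ on $\Omega$ for large $\nu$. This proves (b) for
every $h$.

Next we bound the loss outside $\Omega$. Let $J$ count the switches in $[0,h]$,
and let $J_Z$ count those in $\bigcup_j(j\ell+Z)$. Cut $[0,h]$ at the switches
and at the window ends, and note that $0,\ell\notin Z$. By \eqref{peak},
$\log\|\Phi(h,0)\|$ is at most the nonnegative variable
\[
\xi=(k+1+J)\log\big(C(\log\nu)^L\big)+4nJ_Z\log\nu .
\]
Consequently $\log\|\Phi(h,0)\|\le\xi':=\xi-\frac12 1_\Omega\log\nu$. We have
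$\E J\le\bar qh$ and $\E J_Z\le\bar qh/\nu$, so
\[
\E\xi'\le C\log\log\nu-\frac c2\log\nu\le-\lambda h
\]
for large $\nu$. Fix such a $\nu$, and let $\xi_r,\xi_r'$ be the corresponding
variables for the period $[rh,(r+1)h]$. Their second moments are bounded, and the
conditional mean of $\xi'_r$ given the past is at most $-\lambda h$. The strong
law for martingales gives $\limsup r^{-1}\log\|\Phi(rh,0)\|\le-\lambda h$ almost
surely. Inside a period, $\log\|\Phi(t,rh)\|\le\xi_r+2n\log\nu$, which is almost
surely $o(r)$. This proves \eqref{rate}.

Now suppose that no path is squashing. For each $j$ the subspaces
$E_{(\sigma_j,\dots,\sigma_k)}$ increase with $k$, so they are eventually equal
to some $F_j$. This $F_j$ is $\G_0$-measurable, it is one of the proper subspaces
$E_w$, and $F_j=\Gamma_{\sigma_j}(F_{j+1})$. Take $x(0)$ outside the countable
union of the $E_w$, fix a causal control, and put $d_j=\dist(x(t_j),F_j)$. Then
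$d_0>0$.

Write $i=\sigma_j$, and let $\phi$ run through a fixed orthonormal basis of
$(F_{j+1}+R_i)^\perp$. Whatever the input,
$x(t_{j+1})\in e^{A_i\tau_j}x(t_j)+R_i$. Therefore
\[
d_{j+1}\ge|g_\phi(\tau_j)|,\qquad g_\phi(t)=\phi^Te^{A_it}x(t_j).
\]
Each $g_\phi$ solves the differential equation given by the characteristic
polynomial of $A_i$. The seminorm $x\mapsto\max_{\phi,\,l<n}|\phi^TA_i^lx|$ has
kernel $F_j$. So some $\phi$, chosen $\G_j$-measurably, satisfies
$[g_\phi]\ge c(i,F_{j+1})\,d_j$ with $c(i,F_{j+1})>0$. By Lemma 2.5(i),
inequality \eqref{step} holds with
\begin{equation}\label{kappa}
\kappa_j=\theta\,c(\sigma_j,F_{j+1}),
\end{equation}
where $s$ and $\theta$ are common to all modes.

For $t_j\le t<t_{j+1}$ we have $e^{-A_i(t-t_j)}x(t)\in x(t_j)+R_i$, and
$R_i\subset F_j$. Let $\bar a=\max_i\|A_i\|$, and let $J(t)$ count the switches up
to time $t$. Then $|x(t)|\ge e^{-\bar at}d_{J(t)}$. By \eqref{ville}, with
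probability at least $1-\eta^s$,
\begin{equation}\label{floor}
|x(t)|\ge\eta\,e^{-\bar at}\,\kappa_0\cdots\kappa_{J(t)-1}\,d_0
\qquad\text{for all }t\ge0 .
\end{equation}
The right side is a positive random variable that does not depend on the control.
Letting $\delta\to0$ and then $\eta\to0$, we find that
$\sup_u\Prob\{|x(h)|\le\delta|x(0)|\}\to0$. Thus (b) fails for every $h$.
\qedbox

\head{Proof of Theorem 2.2.}
Sufficiency is contained in Theorem 2.1. Suppose that no path is squashing. As
there are finitely many $E_w$, the numbers \eqref{kappa} are bounded below by
some $\kappa\in(0,1)$. Also $\limsup J(t)/t\le\bar q$ almost surely. Since $\eta$
in \eqref{floor} is arbitrary, the assertion holds with
$\lambda_0=\bar a+\bar q\log(1/\kappa)$.

It remains to check finiteness. In each case this also provides a finite test.

(i) The corank of mode $i$ is the largest geometric multiplicity of an eigenvalue
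of the map induced by $A_i$ on $\R^n/R_i$. So that map is cyclic. The
$A_i$-invariant subspaces containing $R_i$ are then the at most $2^n$ spaces
\begin{equation}\label{div}
\{x:\ \pi(A_i)x\in R_i\},
\end{equation}
where $\pi$ is a monic divisor of the characteristic polynomial of the induced
map. Every $E_w$ with $w$ starting at $i$ is among them. A search through at most
$N2^n$ pairs $(i_1,E_w)$ decides whether a squashing path exists.

(ii) The graph is a cycle. The paths starting at a given mode extend one another,
so their subspaces form a chain. The iterates of the map for one full lap,
applied to $\{0\}$, stabilize after $n$ steps. Hence it suffices to test a single
path of $n$ laps.

(iii) Here $E_w=R_{i_1}+\dots+R_{i_k}$. A squashing path exists exactly when
$(A_1,[B_1,\dots,B_N])$ is controllable. \qedbox

\head{Proof of Theorem 2.3.}
All three parts use one construction. The state consists of three registers
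$x^0,x^1,x^2\in\R^{n_0}$. A mode is a pair $(a,r)$, where $a$ is a letter and
$r\in\mathbb Z/3$. In this mode we write $(y,z,v)=(x^r,x^{r+1},x^{r+2})$, and
\begin{equation}\label{reg}
\dot y=\Lambda y,\qquad \dot z=\Lambda_az+M_ay+b_au_0,\qquad \dot v=u_1,
\end{equation}
with $u_0\in\R$ and $u_1\in\R^{n_0}$. The matrices $\Lambda,\Lambda_a$ are
diagonal and share no eigenvalue. So the corank is at most the largest
multiplicity of a diagonal entry. All holding times have rate one. At a switch,
$r$ increases by one, so that the new $(y,z,v)$ is the old $(z,v,y)$. The letters
$a_0,a_1,\dots$ follow an irreducible aperiodic chain, which makes the mode chain
irreducible.

\smallskip
\emph{Part (i).} It is PSPACE-complete to decide whether a finite list of square
$0$--$1$ matrices $M_a$ has a zero product. (This is nonuniversality of an
automaton whose states are all initial and final \cite{krs}.) Given such a list,
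take $\Lambda=\diag(1,\dots,n_0)$, $\Lambda_a=-\Lambda$, $b_a=0$, and independent
uniform letters. The reachable subspace of a mode is $\{y=z=0\}$.

For a path with letters $a_1,\dots,a_k$ put $W_k=W_{k+1}=\{0\}$. For $j<k$, let
$W_j$ be spanned by the coordinate vectors that $M_{a_j}$ maps into $W_{j+1}$. We
claim that the tail of the path from position $j$ has the subspace
\[
E_j=\{y\in W_j,\ z\in W_{j+1}\},
\]
in the notation of the $j$th mode. This holds for $j=k$. If it holds for $j+1$,
then $E_{j+1}$ plus the reachable subspace of the $j$th mode is
$\{z\in W_{j+1}\}$. A free motion stays there exactly when $z(0)\in W_{j+1}$ and
$M_{a_j}e^{\Lambda t}y(0)\in W_{j+1}$ for all $t$. As $\Lambda$ has distinct
entries, the last condition means $y(0)\in W_j$. This proves the claim.

By nonnegativity, $W_j$ is spanned by the coordinate vectors annihilated by
$M_{a_{k-1}}\cdots M_{a_j}$. So a squashing path exists exactly when some product
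vanishes, and Theorem 2.2 gives hardness. For membership in PSPACE, guess the
path backwards, and store only its first mode and the reduced echelon basis of
$E_w$. This subspace has the form \eqref{div} with $\pi$ rational. Rational
factors of a polynomial have polynomial bit size, so the basis does too.
Savitch's theorem finishes part (i).

\smallskip
\emph{Two tools for parts (ii) and (iii).} From now on $n_0=4$ and
$\Lambda=\diag(1,1,2,2)$. The entries of $\Lambda_a$ will be $0,0,3,3$ in some
order, so all coranks are at most two.

To bound the rate from below, we take $x(0)=(1,\dots,1)^T$ and choose
$\alpha_j,\beta_j\in[0,1]$ depending only on the sequence of letters. Put
\[
d_j=|y_1+\alpha_jy_2|+|y_3+\beta_jy_4|\quad\text{at the start of sojourn }j .
\]
Thus $d_{j+1}=|z_1+\alpha_{j+1}z_2|+|z_3+\beta_{j+1}z_4|$ at the end of sojourn
$j$. We shall find a linear function of $z$, unaffected by the input, whose value
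at time $t_j+t$ is $g(t)=c_0+c_1e^t+c_2e^{2t}+c_3e^{3t}$, with
\[
|g(\tau_j)|\le d_{j+1},\qquad |c_1|+|c_2|\ge\tfrac12\varepsilon_jd_j .
\]
Here $\varepsilon_j>0$ depends only on the letters. Lemma 2.5 then applies with
$\kappa_j=\theta_0\varepsilon_j$, where $\theta_0$ is an absolute constant. Since
$d_0>0$, $d_j\le2|x(t_j)|$ and $t_j/j\to1$, every causal control satisfies
\begin{equation}\label{low}
\limsup_{t\to\infty}\frac1t\log|x(t)|\ge\log\theta_0+
\limsup_{j\to\infty}\frac1j\sum_{l<j}\log\varepsilon_l\qquad\text{almost surely.}
\end{equation}

To obtain fast decay, we set $u_1=-\mu v$. Whenever $b_a\ne0$, it will be an
eigenvector of $\Lambda_a$. We then specify a linear function $e(z)$, with
coefficients in $[0,1]$ and $e(b_a)=\pm1$, and choose the linear feedback $u_0$
for which $\dot e=-\mu e$. The variables $y$ and $z$ modulo $b_a$ evolve
independently of $e$, $v$ and $u$. So a sojourn of length $\tau$ has transition
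matrix
\begin{equation}\label{ideal}
\Pi(\tau)+e^{-\mu\tau}\Pi',\qquad \|\Pi(\tau)\|+\|\Pi'\|\le e^{C(1+\tau)},
\end{equation}
with $C$ independent of $\mu$ and of the choice of $e$. We call $\Pi(\tau)$ the
\emph{ideal} transition. It ends with $v=0$, and with $e=0$ if $b_a\ne0$. In a
succession of ideal sojourns, each one after the first therefore starts with
$z=0$.

\smallskip
\emph{Part (ii).} Let $(U_a,V_a)$, $1\le a\le5$, be pairs of words in the digits
$1,2$. It is undecidable whether
$U_{a_1}\cdots U_{a_k}=V_{a_1}\cdots V_{a_k}$ has a solution with $k\ge1$
\cite{neary}. Write $\langle U\rangle$ for the decimal fraction $0.U$ and $|U|$
for the length of $U$. Let $L_0$ be the greatest length of the ten words. For the
letter $a\le5$, the middle equation of \eqref{reg} is
\begin{align*}
\dot z_1&=y_1+\langle U_a\rangle y_2,&\dot z_2&=10^{-|U_a|}y_2,\\
\dot z_3&=3z_3+y_3+\langle V_a\rangle y_4,&\dot z_4&=3z_4+10^{-|V_a|}y_4 .
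\end{align*}
For a sixth letter $\sT$ it is
\[
\dot z_1=3z_1+u_0,\qquad\dot z_3=3z_3-u_0,\qquad\dot z_2=-\dot z_4=y_1+y_3 .
\]
The next letter is always chosen uniformly, except that $\sT$ may not follow
$\sT$.

Suppose first that there is no solution. Let $j'$ be the first position at or
after $j$ that carries $\sT$, and put
\[
\alpha_j=\langle U_{a_j}\cdots U_{a_{j'-1}}\rangle,\qquad
\beta_j=\langle V_{a_j}\cdots V_{a_{j'-1}}\rangle .
\]
Both vanish if $a_j=\sT$. Take $g=z_1+\alpha_{j+1}z_2+z_3+\beta_{j+1}z_4$. With
$y$ evaluated at $t_j$, direct integration gives
\[
(c_1,c_2)=\begin{cases}
(y_1+\alpha_jy_2,\ -y_3-\beta_jy_4),&a_j\ne\sT,\\
(\alpha_{j+1}-\beta_{j+1})\,(y_1,\ y_3/2),&a_j=\sT .
\end{cases}
\]
So we may take $\varepsilon_j=1$ in the first case and
$\varepsilon_j=|\alpha_{j+1}-\beta_{j+1}|$ in the second. If $k$ letters separate
this $\sT$ from the next, then $\varepsilon_j\ge10^{-L_0k}$, because the two
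decimal fractions differ. Hence $\sum_{l<j}\log\varepsilon_l\ge-3L_0j$ whenever
$a_j=\sT$, and the right side of \eqref{low} is at least $\log\theta_0-3L_0$.

Suppose next that $w$ is a solution, with $k$ letters, and let $\alpha$ be the
common decimal value of its two words. Use $e=z_1+\alpha z_2$ for the letter
$\sT$. This defines constant gains. Follow the ideal transitions along the $k+4$
letters $1\,\sT\,w\,\sT\,1$. The first $\sT$ ends with $z_3=-z_1$, $z_4=-z_2$ and
$e=0$. Thus $d_j=0$ at the start of $w$. A letter $a\le5$ that starts with $z=0$
and $d_j=0$ ends with $d_{j+1}=0$. So the second $\sT$ starts with $y_1=y_3=0$
and ends with $z=v=0$. The last letter clears the remaining register. The ideal
product is therefore zero.

Divide the sojourns into blocks of length $k+4$. Given the past, each block after
the first has probability at least a fixed $c>0$ of spelling this word with all
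holding times in $[1,2]$. By \eqref{ideal}, its transition matrix then has norm
at most $Ce^{-\mu}$. Using \eqref{ideal} for the other blocks, the strong law
gives $\limsup t^{-1}\log|x(t)|\le C-c'\mu$, with $C$ and $c'>0$ independent of
$\mu$. Thus constant gains attain every rate.

Finally, add $\gamma I$ to every $A_i$, where $\gamma=\gamma_0+3L_0$ and
$\gamma_0>-\log\theta_0$ is a fixed integer. This multiplies trajectories and
controls by $e^{\gamma t}$ and preserves coranks. Solvable instances now give the
first alternative in (ii), and unsolvable ones give the second.

\smallskip
\emph{Part (iii).} The letters are independent, equal to $\sS$ with probability
$p$ and to $\sT$ otherwise. Their equations are now
\begin{align*}
\sS:\quad&\dot z_1=y_1+y_3,&&\dot z_2=3z_2+u_0,&&\dot z_3=3z_3-u_0,
 &&\dot z_4=y_2+y_4,\\
\sT:\quad&\dot z_1=0,&&\dot z_2=y_1+y_3+\tfrac12(y_2+y_4),&&\dot z_3=3z_3,
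 &&\dot z_4=3z_4 .
\end{align*}
Let $k_j\ge0$ be the number of consecutive letters $\sS$ starting at position
$j$, and put $\alpha_j=\beta_j=2^{-2^{k_j}}$. Thus $\alpha_j=\alpha_{j+1}^2$ if
$a_j=\sS$, and $\alpha_j=1/2$ if $a_j=\sT$. With $\alpha=\alpha_{j+1}$ take
\[
g=(z_1+\alpha z_2)+\alpha(z_3+\alpha z_4)=z_1+\alpha(z_2+z_3)+\alpha^2z_4 .
\]
Then $(c_1,c_2)=\varepsilon_j\,(y_1+\alpha_jy_2,\ (y_3+\alpha_jy_4)/2)$, where
$\varepsilon_j=1$ for $\sS$ and $\varepsilon_j=\alpha_{j+1}$ for $\sT$. The
sequence $\log\varepsilon_j$ is stationary and ergodic, with mean
\[
-(1-p)^2\log2\,\sum_{k\ge0}(2p)^k .
\]
For $p<1/2$ this is finite, and \eqref{low} excludes pole placement. By Theorem
2.1 there is then no squashing path, and this fact does not depend on $p$.

Let $p>1/2$, fix $k$, and divide the sojourns into blocks of length $k+4$. In
each block the controller bets on the pattern $*\,\sT\,\sS^k\,\sT\,*$, where $*$
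is any letter. For the letter $\sS$ it uses $e=z_3+\alpha z_4$. At the $k$ middle
positions $\alpha$ is the value of $\alpha_{j+1}$ predicted by the pattern, and
elsewhere $\alpha=0$. This control is causal.

Follow the ideal transitions when the pattern occurs. The first $\sT$ ends with
$z_1=z_3=z_4=0$, so $d_{j+1}=2^{-2^k}|z_2|$. Each of the next $k$ sojourns starts
with $z=0$ and ends with $e=0$, so $d_{j+1}=|g(\tau_j)|\le e^{2\tau_j}d_j$. The
second $\sT$ ends with $|z|\le e^{2\tau_j}d_j$ and $v=0$. The last letter clears
the remaining register. Hence the ideal product has norm at most $2^{-2^k}Q$,
where $Q=\prod e^{C(1+\tau_j)}$ is taken over the block and $C$ is independent of
$k$.

With probability $1/2$, independently of the letters, all holding times in a
block exceed $\tau_*=(\log2)/(k+4)$. By \eqref{ideal} the true product then
differs from the ideal one by at most $(k+4)e^{-\mu\tau_*}Q$. For large $\mu$
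this is at most $2^{-2^k}Q$. In every case the true product has norm at most $Q$.
The strong law now gives
\[
\limsup_{t\to\infty}\frac1t\log|x(t)|\le
2C-\frac{(1-p)^2p^k(2^k-1)\log2}{2(k+4)}\qquad\text{almost surely.}
\]
Since $2p>1$, the right side tends to $-\infty$ as $k\to\infty$. \qedbox

\head{Remark 2.6}
The lower bounds use causality only through the $\G_j$-measurability of $x(t_j)$.
They remain valid if the controller is told the whole sequence of modes in
advance. The obstruction lies in the unknown switching times.

\section{An Example}

A small system illustrates both the design and the need for time-varying gains.

\head{Example 3.1}
Let $n=3$ and $m=1$. The modes follow the cycle $1\to2\to3\to1$ with unit rates,
and their right-hand sides are, respectively,
\[
\begin{pmatrix}x_2+x_3\\u\\0\end{pmatrix},\qquad
\begin{pmatrix}x_2\\0\\u\end{pmatrix},\qquad
\begin{pmatrix}x_2\\0\\x_1\end{pmatrix}.
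\]
Each mode has corank one, and none is stabilizable. Here $R_1=\{x_3=0\}$,
$R_2=\{x_1=x_2=0\}$ and $R_3=\{0\}$. As $R_1+R_2=\R^3$, the path $(1,2)$ is
squashing, and periodic gains attain every rate. With
$\mu=4\ell^{-1}\log\nu$, the feedback of Lemma 2.4 for mode $1$ may be taken as
\[
u=-\dot\rho\,x_3-\mu^2\Big(x_1-x_3\int_0^t(1-\rho)\Big)-2\mu\,(x_2+\rho x_3).
\]
Short pulses of $x_2$ cancel the drift of $x_1$. Between the pulses the state
lies near $R_2$, where mode $2$ can remove it.

Constant gains cannot attain every rate. Let $d_j=|x_3(t_j)|$ if $\sigma_j=1$,
and $d_j=\max\{|x_1(t_j)|,|x_2(t_j)|\}$ otherwise. For modes $2$ and $3$,
inequality \eqref{step} follows from Lemma 2.5(i), applied to $x_1+x_2t$ and to
$x_3+x_1t+x_2t^2/2$.

In mode $1$ normalize $x_3=1$ and let $u=k_1x_1+k_2x_2+k_3x_3$. Then
$g=\dot x_1=x_2+1$ solves $\ddot g=k_2\dot g+k_1g$. Let $\omega\ge0$ be the
imaginary part of a characteristic root. For $\delta\le1/2$, we estimate the
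measure of the set $X=\{|x_1|\le\delta,\ |g-1|\le\delta\}$ within a unit time
interval.
\begin{itemize}
\item Suppose $\omega\le\delta^{-1/2}$. The interval splits into at most
$2+\omega$ pieces on which $g$ is monotone. On each piece $\{|g-1|\le\delta\}$ is
an interval where $\dot x_1\ge1/2$. So each piece contributes at most $4\delta$.
\item Suppose $\omega>\delta^{-1/2}$. The function $g$ is positive on at most
$2+\omega$ pieces, and there $(\log g)''\le-\omega^2$. On $X$ we have
$|\log g|\le2\delta$. By \eqref{sub}, each piece contributes at most
$C\sqrt\delta/\omega$.
\end{itemize}
In both cases the measure is at most $C\sqrt\delta$. Summing over unit intervals
gives $\Prob\{d_{j+1}\le\delta d_j\mid\G_j\}\le C\sqrt\delta$. Hence \eqref{step}
holds in all three modes, with a small $s$ and a constant $\kappa$ independent of
the gains. From $x(0)=(1,1,1)^T$, every choice of constant gains leaves
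$\limsup t^{-1}\log|x(t)|\ge\log\kappa$ almost surely.

Now delete mode $2$, so that modes $1$ and $3$ alternate. If the switching times
were known, mode $1$ could place $(x_1,x_2)$ so that $x_3$ vanishes at the end of
mode $3$. The next visit to mode $1$ would then reach the origin. So the system
is controllable along every sample path. However, $\Gamma_1(\{0\})=R_1$ and
$\Gamma_3(R_1)=\Gamma_3(\{0\})=\{0\}$, so no path is squashing. By Theorem 2.2,
the decay rates of all causal controls are bounded. \qedbox

\section{Conclusion}

A squashing path allows periodic linear gains to impose any almost sure decay
rate on \eqref{sys}. When all coranks are at most one, or the modes occur in a
fixed cycle, no causal control can do this without such a path. At corank two
this equivalence fails, and both pole placement and almost sure stabilizability
are undecidable, for constant gains as well as for causal controls. We have not
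characterized the systems of corank one for which constant gains attain every
rate. By Example 3.1 they form a strictly smaller class.

\begin{thebibliography}{99}\small
\bibitem{note} D. Cheng, L. Guo, Y. Lin and Y. Wang, A note on overshoot
estimation in pole placements, \emph{J. Control Theory Appl.} 2 (2004), 161--164;
with erratum, arXiv:math/0509705.
\bibitem{pm} F. M. Pait and A. S. Morse, A cyclic switching strategy for
parameter-adaptive control, \emph{IEEE Trans. Automat. Control} 39 (1994),
1172--1183.
\bibitem{switch} D. Cheng, L. Guo, Y. Lin and Y. Wang, Stabilization of switched
linear systems, \emph{IEEE Trans. Automat. Control} 50 (2005), 661--666.
\bibitem{fl} Y. Fang and K. A. Loparo, Stabilization of continuous-time jump
linear systems, \emph{IEEE Trans. Automat. Control} 47 (2002), 1590--1603.
\bibitem{cm} F. Colonius and G. Mazanti, Decay rates for stabilization of linear
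continuous-time systems with random switching, \emph{Math. Control Relat. Fields}
9 (2019), 39--58; arXiv:1511.06461.
\bibitem{sgl} Z. Sun, S. S. Ge and T. H. Lee, Controllability and reachability
criteria for switched linear systems, \emph{Automatica} 38 (2002), 775--786.
\bibitem{jc} Y. Ji and H. J. Chizeck, Controllability, stabilizability, and
continuous-time Markovian jump linear quadratic control, \emph{IEEE Trans.
Automat. Control} 35 (1990), 777--788.
\bibitem{gm} D. Goreac and M. Martinez, Algebraic invariance conditions in the
study of approximate (null-)controllability of Markov switch processes,
\emph{Math. Control Signals Systems} 27 (2015), 551--578.
\bibitem{plg} F. Picchiotti, T. Alves Lima and A. Girard, Fixed-time and
arbitrarily fast exponential stabilization of discrete-time switched linear
systems, arXiv:2604.26455 (2026).
\bibitem{tb} J. N. Tsitsiklis and V. D. Blondel, The Lyapunov exponent and joint
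spectral radius of pairs of matrices are hard---when not impossible---to compute
and to approximate, \emph{Math. Control Signals Systems} 10 (1997), 31--40.
\bibitem{pat} M. S. Paterson, Unsolvability in $3\times3$ matrices, \emph{Stud.
Appl. Math.} 49 (1970), 105--107.
\bibitem{coron} J.-M. Coron, \emph{Control and Nonlinearity}, American
Mathematical Society, 2007.
\bibitem{ccw} A. Carbery, M. Christ and J. Wright, Multidimensional van der Corput
and sublevel set estimates, \emph{J. Amer. Math. Soc.} 12 (1999), 981--1015.
\bibitem{krs} J.-Y. Kao, N. Rampersad and J. Shallit, On NFAs where all states are
final, initial, or both, \emph{Theoret. Comput. Sci.} 410 (2009), 5010--5021.
\bibitem{neary} T. Neary, Undecidability in binary tag systems and the Post
correspondence problem for five pairs of words, \emph{Proc. STACS 2015},
649--661.
\end{thebibliography}

\end{document}
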